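\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\DeclareMathOperator{\Liq}{Liq}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\sF}{\mathcal F}
\newcommand{\sE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Lh}{\Lambda_{\mathrm{hold}}}
\newcommand{\Lf}{\Lambda_{\mathrm{free}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Well-posedness with transaction costs and memory]{Well-posedness of optimal investment and consumption with transaction costs in markets with stochastic coefficients and memory}
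\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, S\^irbu and \v Zitkovi\'c determined, for one Black--Scholes stock, when the infinite-horizon consumption problem with power utility and proportional transaction costs has a finite value. We treat any number of stocks whose nondegenerate volatility is driven by a mixing Markov factor and whose drift may be unbounded and path dependent. We assume exponential integrability of the coefficients, decay of the memory of the drift, and a moment condition which is automatic for bounded volatility. The value for the utility $c^p/p$, $0<p<1$, is then finite if and only if the impatience rate strictly exceeds the optimal growth rate of the $p$-th moment of wealth. The memory accumulated over a period of length $T$ may be $o(\log T)$, and the criterion fails for $O(\log T)$. For bounded volatility, we also decide whether the problem is well posed for all spreads, only for large ones, or for none, in terms of two rates that do not involve transaction costs.
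\end{abstract}

\maketitle

\section{Introduction}

An infinitely lived investor with power utility may be able to obtain infinite expected utility. Whether this happens is the first thing to settle about the investment and consumption problem. The answer depends on transaction costs, since a spread can make an otherwise infinite value finite. It also depends on the predictability of returns, which can make the frictionless value infinite for every impatience rate. This paper gives a necessary and sufficient condition when both effects are present.

\subsection{Existing work}
The problem with one Black--Scholes stock was studied by Davis and Norman \cite{DN} and by Shreve and Soner \cite{SS}. Its well-posedness was characterized by Choi, S\^irbu and \v Zitkovi\'c \cite{CSZ}. For a drift $\mu>0$, volatility $\sigma$, exponent $p\in(0,1)$ and impatience rate $\delta>0$, they found three regimes:
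\begin{enumerate}
\item If $\delta\le p\mu-\frac12p(1-p)\sigma^2$, the value is infinite for every spread.
\item If this fails and $\delta\ge p\mu^2/(2(1-p)\sigma^2)$, the value is finite for every positive spread.
\item Otherwise, the value is finite exactly when the logarithm of the ask--bid ratio exceeds an explicit constant $C>0$.
\end{enumerate}
Their proof reduces the problem to a first-order ODE. Related reductions cover all parameter values \cite{HTZ1}, an additional stock traded without costs \cite{Choi,HTZ2}, and recursive preferences \cite{HHT}.

The result closest to ours is that of Jeon, Kim and Oh \cite[Theorem 2.1]{JKO1}. For two Black--Scholes stocks, both with costs, they show that the value is finite exactly when $\delta$ exceeds the optimal growth rate of the $p$-th moment of liquidation wealth. In \cite{JKO2} they identify this rate as an eigenvalue and prove, under an interior condition, that it is strictly monotone in the spreads.

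All of these papers assume constant coefficients. For frictionless factor models, the link between the critical impatience rate and a risk-sensitive growth rate appears in Hata and Sheu \cite{HS}, and Gutekunst, Herdegen and Hobson \cite{GHH} characterize well-posedness for a finite-state factor. Kim and Omberg \cite{KO} observed that a mean-reverting drift can produce infinite utility in finite time. Long-run growth with both factors and costs was considered by Bielecki and Pliska \cite{BP}. We know of no earlier characterization of well-posedness under transaction costs for a general class of stochastic coefficients.

\subsection{Contributions}
The results hold for any number of stocks, all subject to costs, with borrowing and short sales allowed. The market satisfies the integrability, mixing and memory conditions of Assumption \ref{ass}.

\medskip
\noindent\emph{An exact criterion.}
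Under the moment condition \eqref{G}, Theorem \ref{thm:main} shows that for $0<p<1$ the problem is well posed if and only if $\delta>\Lambda$, where $\Lambda$ is the optimal growth rate. The difficult case is $\delta=\Lambda$. It is decided by the subexponential corrections to the finite-horizon values, which we bound without independent returns, a Markovian drift or a Bellman equation. Proposition \ref{pro:sharp} shows that the order of our memory condition is optimal.

\medskip
\noindent\emph{The three regimes.}
For bounded volatility, Theorem \ref{thm:regimes} shows that the classification of \cite{CSZ} persists, with the same strict and weak inequalities. Its two thresholds become a buy-and-hold rate and a frictionless rate. For regime switching, both are given by matrix eigenvalues. For Gaussian drifts with decaying memory the first has a closed form, and above it large spreads restore well-posedness even if the frictionless value is infinite for every $\delta$.

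\medskip
\noindent
The critical spread is characterized through $\Lambda$. Unlike \cite{CSZ}, we do not give it in closed form, and we do not construct shadow prices.

\subsection{The organization of the paper}
Section \ref{sec:problem} contains the model and the statements, and Section \ref{sec:idea} explains the method informally. Sections \ref{sec:proof} and \ref{sec:costs} prove the two theorems. Section \ref{sec:ex} checks the assumptions in three families of models and proves sharpness.

\section{The Problem and the Main Results}\label{sec:problem}

\subsection{The market}
Let $E$ be a Polish space and $m\ge d\ge1$. The sample space consists of the pairs $(B,Y)$, where $B$ is a continuous $\R^m$-valued path with $B_0=0$ and $Y$ is a c\`adl\`ag $E$-valued path. Its raw filtration is $(\sF^\circ_t)$, and its shifts are
\[
\Theta_s(B,Y)=(B_{s+\cdot}-B_s,\;Y_{s+\cdot}).
\]
We are given a measurable family of laws $(\PP_y)_{y\in E}$. Under $\PP_y$ we have $Y_0=y$, the process $B$ is an $(\sF^\circ_{t+})$-Brownian motion, and the conditional law of $\Theta_s$ given $\sF^\circ_{s+}$ is $\PP_{Y_s}$. The \emph{factor} $Y$ may thus be correlated with $B$. Write $\PP_\nu=\int\PP_y\,\nu(dy)$, with expectation $\EE_\nu$. The physical measure $\PP$ is one such mixture, and $(\sF_t)$ is the usual augmentation.

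The bond pays no interest. The bid prices of the $d$ stocks satisfy
\[
dS^i_t=S^i_t\,dR^i_t,\qquad S^i_0=1,\qquad dR_t=\mu_t\,dt+\sigma(Y_t)\,dB_t .
\]
Here $\sigma:E\to\R^{d\times m}$ is Borel and has rank $d$, the drift $\mu$ is $(\sF^\circ_t)$-progressive, and $|\mu|+|\sigma(Y)|^2$ is locally integrable in time, almost surely under every $\PP_y$. The ask prices are $a_iS^i$, where $a\in(1,\infty)^d$. We put $\bar a=\max_ia_i$. In the notation of \cite{CSZ}, $a=(1+\overline\lambda)/(1-\underline\lambda)$.

\subsection{Solvency and admissible strategies}
A \emph{strategy} $(x,\vp,c)$ consists of a cash balance, a vector of numbers of shares, and a consumption rate. The processes $x$ and $\vp$ are adapted, right-continuous and of locally finite variation, and they may jump at time $0$. The rate $c\ge0$ is optional and locally integrable. We require
\begin{equation}\label{sf}
dx\le\sum_iS^i\big(d\vp^{i\downarrow}-a_i\,d\vp^{i\uparrow}\big)-c\,dt,
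\end{equation}
where the arrows denote the Hahn--Jordan decomposition. The inequality allows cash to be discarded, which does not change the set of financeable consumption rates.

With $z^i=\vp^iS^i$, the \emph{liquidation value} is
\[
V=\Liq(x,z)=x+\sum_i\big((z^i)^+-a_i(z^i)^-\big).
\]
A strategy is \emph{admissible} if $V\ge0$. Netting purchases against sales saves cash and $\Liq$ is superadditive, so sums and positive multiples of admissible strategies are admissible. The cash needed to acquire the position $(x,z)$ is
\begin{equation}\label{buy}
\Liq(x,z)+\sum_i(a_i-1)|z^i| .
\end{equation}

\subsection{Utility and growth rates}
Let $p<1$, and let $U(c)=c^p/p$ for $p\ne0$ and $U(c)=\log c$ for $p=0$, with $U(0)=U(0+)$. Fix $\delta>0$ and a deterministic initial position with $V_{0-}>0$. The value of the problem is
\[
u=\sup\EE\int_0^\infty e^{-\delta t}U(c_t)\,dt ,
\]
where the supremum is over admissible strategies. The expectation is $-\infty$ if the negative part is not integrable. The problem is \emph{well posed} if $-\infty<u<\infty$.

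For $r>0$, let $v_r(T,a)$ be the supremum of $\EE V_T^r$ over the admissible strategies that start from one unit of cash and do not consume. It is at least $1$, nondecreasing in $T$ and nonincreasing in each $a_i$. Set
\[
\Lambda_r(a)=\limsup_{T\to\infty}\tfrac1T\log v_r(T,a).
\]
We drop the index when $r=p$, and the argument $a$ when it is fixed.

\subsection{Assumptions}
For a measurable process $f$, define
\[
\|f\|=\inf\Big\{K>0:\ \EE\exp\Big(K^{-2}\int_0^N|f_t|^2\,dt\Big)\le e^N\text{ for all }N\ge1\Big\}.
\]
This is a monotone seminorm with $\|1\|=1$. By Jensen's inequality it is finite as soon as $\EE\exp(\eps\int_0^N|f|^2dt)\le e^{KN}$ for some $\eps,K>0$ and all $N\ge1$.

Let $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\mu$ be the market price of risk, and let $\chi_t$ be the reciprocal of the smallest singular value of $\sigma(Y_t)$. The \emph{market restarted at time $s$} has the drift
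\[
\mu^{(s)}_t=\mu_{t-s}\circ\Theta_s,\qquad t\ge s,
\]
and the same martingale part as $R$. It retains nothing of the past except $Y_s$. We measure the memory of the drift by
\[
D^T_t=\int_{(t-T)^+}^t|\mu_t-\mu_t^{(s)}|\,ds,\qquad \kappa(T)=1+\|\chi D^T\| .
\]
If $\mu_t=\mu(Y_t)$, then $D^T=0$ and $\kappa=1$.

\begin{assumption}\label{ass}\
\begin{enumerate}
\item[(A1)] \emph{Integrability.} $\|\theta\|+\|\chi\|<\infty$.
\item[(A2)] \emph{Mixing.} There are a probability $\nu$ on $E$ and Borel functions $\rho>0$ and $\psi\ge0$ such that
\[
\PP_y[Y_1\in dy']=\rho(y,y')\,\nu(dy'),\qquad|\log\rho(y,y')|\le\psi(y)+\psi(y'),\qquad\|\sqrt{\psi(Y)}\|<\infty .
\]
Either $\nu$ is the law of $Y_0$, or $\mu_t=\mu(Y_t)$ and $\nu$ is the law of $Y_1$.
\item[(A3)] \emph{Memory.} $\kappa(T)$ is finite, and $\kappa(T)=o(\log T)$ as $T\to\infty$.
\end{enumerate}
\end{assumption}

If $E$ is a single point, (A2) holds trivially.

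\subsection{The main results}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that
\begin{equation}\label{G}
\Lambda_{\bar p}(a)<\infty\quad\text{for some }\bar p>\max(p,0).
\end{equation}
Then the following are equivalent:
\begin{enumerate}
\item The problem is well posed.
\item Either $p\le0$, or $0<p<1$ and $\delta>\Lambda(a)$.
\end{enumerate}
For $0<p<1$, the upper limit defining $\Lambda$ is a limit, and there is a constant $K$ such that
\begin{equation}\label{lower}
v(T)\ge\exp\big(\Lambda T-K\kappa(T)\big),\qquad T\ge2 .
\end{equation}
If $\sigma$ is bounded, \eqref{G} follows from {\rm(A1)} for every $a$.
\end{theorem}

For a predictable process $w$ of portfolio weights, let $X^w=\sE(\int w\cdot dR)$ be the frictionless wealth. For $0<p<1$, define the \emph{buy-and-hold rate} and the \emph{frictionless rate} by
\begin{align*}
\Lh&=\max\Big(0,\ \max_i\limsup_{T\to\infty}\tfrac1T\log\EE (S^i_T)^p\Big),\\
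\Lf&=\sup_{k>0}\ \limsup_{T\to\infty}\tfrac1T\log\sup_{|w|\le k}\EE (X^w_T)^p\ \in[0,\infty].
\end{align*}
Neither depends on $a$.

\begin{theorem}\label{thm:regimes}
Suppose that Assumption \ref{ass} holds, $\sigma$ is bounded and $0<p<1$. Then $\Lambda(a)$ is finite for every $a$. It tends to $\Lh$ as $\min_ia_i\to\infty$ and to $\Lf$ as $\max_ia_i\to1$. Moreover:
\begin{enumerate}
\item If $\delta\le\Lh$, the problem is ill posed for every $a$.
\item If $\delta>\Lh$ and $\delta\ge\Lf$, the problem is well posed for every $a$.
\item If $\Lh<\delta<\Lf$, the set of $a$ for which the problem is well posed is open and is preserved by increasing any $a_i$. It contains every $a$ with $\min_ia_i$ large enough, and no $a$ with $\max_ia_i$ close enough to $1$. In particular, for a common ratio $a_1=\dots=a_d$ there is $C\in(0,\infty)$ such that the problem is well posed if and only if $\log a_1>C$.
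\end{enumerate}
\end{theorem}

\begin{remark}
For one stock with constant coefficients, $\Lh=(p\mu-\frac12p(1-p)\sigma^2)^+$ and $\Lf=p\mu^2/(2(1-p)\sigma^2)$. The three cases are then those of \cite{CSZ}, and $C$ is the constant computed there.
\end{remark}

\begin{proposition}\label{pro:sharp}
For every $p\in(0,1)$ there is a market with one stock, constant volatility and bounded drift which satisfies {\rm(A1)}, {\rm(A2)} and $\kappa(T)=O(\log T)$, and in which, for every $a$, the problem is well posed at $\delta=\Lambda(a)>0$.
\end{proposition}

\section{The main idea behind the proof}\label{sec:idea}

This section is informal. By splitting her capital into accounts, one for each consumption date, the investor obtains infinite utility whenever $\sum_n(e^{-\delta n}v(n))^{1/(1-p)}=\infty$. The critical case therefore reduces to the lower bound \eqref{lower}.

To get it, take a nearly optimal strategy on a horizon $N\gg T$ and cut it into windows of length $T$. On each window we reproduce it, starting from cash, in the restarted market. Every cut causes three losses. The position has to be bought again, the factor has the wrong law, and the drift has forgotten its past. None of these losses is bounded.

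We therefore average over all translates of the grid of cuts. The losses become time integrals, divided by $T+1$. We evaluate them under the measure with density proportional to $V_N^p$. Its entropy is $O(N)$, so it assigns a mean of order $N$ to the time integrals of the squared coefficients and of the squared volatility of wealth. The average loss per cut is then $O(\kappa(T))$.

The entropy inequality used here is the Donsker--Varadhan formula, see \cite{DE}. Averaging over translates of a block decomposition is borrowed from the variational principle of statistical mechanics, see \cite{Geo}. The control of positions and trading volume by a price inside the spread, in Lemma \ref{lem:bdd}, is a standard device, see \cite{CS}.

\section{Proof of the main theorem}\label{sec:proof}

Assumption \ref{ass} is in force in this section and the next. We take $0<p<1$ and assume \eqref{G}, except in Lemma \ref{lem:bdd}, which proves \eqref{G}, and in the last step of the proof of Theorem \ref{thm:main}, which treats $p\le0$. The letter $K$ denotes a constant that may change from line to line. It never depends on $N$, $T$ or the strategy.

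\subsection{Tilted measures}
Let $X\ge1$ be a random variable with $\EE X^{\bar p}<\infty$. The \emph{tilt by $X$} is the measure $d\QQ=X^p\,d\PP/\EE X^p$. Its relative entropy is finite and equals
\begin{equation}\label{H}
H=p\,\EQ\log X-\log\EE X^p .
\end{equation}
Jensen's inequality gives $\EQ\xi\le H+\log\EE e^\xi$ whenever $\EE e^\xi<\infty$. Taking $\xi=\bar p\log X$ and using $\EE X^p\ge1$, we find
\begin{equation}\label{Hbound}
H\le p\,\EQ\log X\le\frac p{\bar p-p}\log\EE X^{\bar p}.
\end{equation}
The same inequality yields
\begin{equation}\label{ent}
\EQ\int_0^N|f_t|^2dt\le\|f\|^2(H+N),\qquad N\ge1 .
\end{equation}

\subsection{Leverage and trading volume}
For $N\ge1$, an \emph{$N$-strategy} is a strategy without consumption which starts from two units of cash, satisfies $V\ge1$, and holds only a constant amount of cash on $[N,\infty)$. A strategy from one unit of cash becomes an $N$-strategy if we add a unit of cash and liquidate at time $N$. Hence
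\begin{equation}\label{Nstrat}
v(N)\le\sup_{N\text{-strategies}}\EE V_N^p\le2^pv(N).
\end{equation}

For a strategy without consumption and with $V,V_->0$, define the \emph{leverage} $\pi$ and the volatility $\zeta$ by
\[
\pi^i=\big((z^i)^+-a_i(z^i)^-\big)/V,\qquad\zeta=\sigma(Y)^\top\pi .
\]
Then $|z^i|\le|\pi^i|V$ and $|\pi|\le\chi|\zeta|$. Let $O^i=((\vp^i)^+)^\uparrow+((\vp^i)^-)^\uparrow$ count the shares traded to open long or short positions, and put
\[
dA=\sum_i(a_i-1)S^i\,dO^i/V_-,\qquad A_{0-}=0 .
\]
Omitting the index $i$, we have $\vp^\uparrow=(\vp^+)^\uparrow+(\vp^-)^\downarrow$ and $\vp^\downarrow=(\vp^+)^\downarrow+(\vp^-)^\uparrow$. It follows that
\[
d(\vp^+-a\vp^-)+d\vp^\downarrow-a\,d\vp^\uparrow=-(a-1)\,dO .
\]
Integration by parts and \eqref{sf} now give
\begin{equation}\label{dV}
dV\le V_-\,(\pi_-\cdot dR-dA),
\end{equation}
in the sense that the difference of the two sides is a nonnegative measure. In particular, $V\le V_{0-}X^{\pi_-}$.

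\begin{lemma}\label{lem:lev}
For every $N$-strategy, the tilt by $V_N$ satisfies
\[
H+\EQ\Big[A_N+\int_0^N|\zeta_t|^2dt\Big]\le KN .
\]
The constant remains valid if the $a_i$ are increased.
\end{lemma}

\begin{proof}
By \eqref{G} and monotonicity in $N$, we have $\EE V_N^{\bar p}\le2^{\bar p}v_{\bar p}(N)\le e^{KN}$ for all $N\ge1$. This bound persists for larger $a$. By \eqref{Hbound}, $H\le KN$.

Next, \eqref{dV}, It\^o's formula and $\log(1+t)\le t$ give
\[
\log V_N+A_N\le\log2+\int_0^N\zeta\cdot dB+\int_0^N\big(\zeta\cdot\theta-\tfrac12|\zeta|^2\big)dt .
\]
Since $V_N\ge1$ and $\zeta\cdot\theta\le\frac14|\zeta|^2+|\theta|^2$,
\[
A_N+\tfrac18\int_0^N|\zeta|^2dt\le\log2+4\log\sE\Big(\tfrac14\int\zeta\cdot dB\Big)_N+\int_0^N|\theta|^2dt .
\]
The stochastic exponential has $\PP$-mean at most $1$, so its logarithm has $\QQ$-mean at most $H$. The last term is controlled by \eqref{ent}.
\end{proof}

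\begin{lemma}\label{lem:bdd}
Suppose that $\sigma$ is bounded and $\|\theta\|<\infty$.
\begin{enumerate}
\item For $k,r>0$ there is $K$ such that $\EE(X^w_t)^r\le e^{K(1+t)}$ whenever $|w|\le k$ and $t\ge0$.
\item Let $\alpha>0$ and $\min_ia_i\ge1+2\alpha$. For an $N$-strategy, put $M=x+(1+\alpha)\sum_iz^i$ and $w^M=(1+\alpha)z_-/M_-$. Then
\begin{equation}\label{dM}
M\ge V+\alpha\sum_i|z^i|,\qquad dM\le M_-\,w^M\cdot dR-\alpha\sum_iS^i|d\vp^i| .
\end{equation}
Consequently $|w^M|\le1+1/\alpha$, the ratio $M/X^{w^M}$ is nonincreasing, and $V\le M\le2X^{w^M}$.
\end{enumerate}
In particular, \eqref{G} holds for all $a$ and all $\bar p>0$.
\end{lemma}

\begin{proof}
We have $(X^w_t)^r\le\exp(r\int_0^tw^\top\sigma\,dB+K\int_0^t|\theta|\,ds)$, where the stochastic integrand is bounded. Part (1) follows from the Cauchy--Schwarz inequality and $2K|\theta|\le\eps|\theta|^2+K^2/\eps$. Part (2) follows from the definition of $V$ and from \eqref{sf}, because $(1+\alpha)S^i$ lies at least $\alpha S^i$ away from both the bid and the ask.
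\end{proof}

\subsection{Restarting the market}
For $s\ge1$, write $\rho_s=\rho(Y_{s-1},Y_s)$. The Markov property gives, for every measurable functional $\Psi\ge0$,
\begin{equation}\label{markov}
\EE[\Psi\circ\Theta_s\mid\sF_{s-1}]=\int\rho(Y_{s-1},y)\,\EE_y[\Psi]\,\nu(dy),\qquad
\EE[\rho_s^{-1}\,\Psi\circ\Theta_s\mid\sF_{s-1}]=\EE_\nu\Psi .
\end{equation}

We need a controlled version of the second identity. Consider a market whose coefficients are progressive functionals of the path. Let the \emph{controls} be either the admissible strategies from one unit of cash without consumption, or the predictable weights bounded by a given $k$. Let the \emph{payoff} be the $p$-th power of the resulting wealth at time $T$, possibly multiplied by a fixed nonnegative functional of the path.

\begin{lemma}\label{lem:restart}
Let $g$ be the supremum of the expected payoffs under $\PP_\nu$. Let $\Psi$ be the payoff obtained along the shifted path $\Theta_s$, $s\ge1$, by a control based on the larger filtration $(\sF_{s+t})_{t\ge0}$. Then $\EE[\Psi/\rho_s\mid\sF_{s-1}]\le g$.
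\end{lemma}

\begin{proof}
Fix an event $\mathcal A\in\sF^\circ_{(s-1)+}$ of positive probability, and let $d\PP'=\mathbf 1_{\mathcal A}\,\rho_s^{-1}d\PP/\PP[\mathcal A]$. We must show that $\EE'\Psi\le g$.

Let $\omega^s$ be the path on $[0,s]$. Under the probability $\PP'$, the variable $Y_s$ has law $\nu$, and the conditional law of $\Theta_s$ given $\omega^s$ is still $\PP_{Y_s}$. A probability kernel into a Borel space can be realized as a measurable function of its argument and a uniform variable \cite[Lemma 3.22]{Kal}. Apply this to the law of $\omega^s$ given $Y_s$. We get a measurable $f$ such that the $\PP'$-law of $(\omega^s,\Theta_s)$ equals the law of $(f(Y_0(\omega),r),\omega)$ under $\PP_\nu(d\omega)\,dr$, $r\in[0,1]$.

A predictable process of the augmented filtration is indistinguishable from one of the unaugmented filtration \cite[Lemma I.2.17]{JS}. Apply this to the weights, or to the left limits of the strategy, which determine it. The control then has the form $\Phi_t(\omega^s,\Theta_s)$, where $\Phi$ is jointly measurable and predictable in its second path argument. The constraints on controls are pathwise. By Fubini's theorem, $\Phi(f(Y_0,r),\cdot)$ therefore defines a control under $\PP_\nu$ for almost every $r$, and its expected payoff is at most $g$. Integrate over $r$.
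\end{proof}

For admissible strategies in the original market and the payoff $V_T^p$, we have
\begin{equation}\label{gv}
g\le v(T+1).
\end{equation}
In the first case of (A2) this holds because $\PP_\nu=\PP$. In the second, an investor who waits until time $1$ faces the market with law $\PP_\nu$.

The next lemma transfers a strategy between two markets that differ only in their drifts.

\begin{lemma}\label{lem:track}
Consider two markets with the same $a$ whose returns satisfy $dR'=dR-h\,dt$ on $[s,s']$. Let $(x,\vp)$ be a strategy without consumption in the first market, with $V,V_->0$. For an $\sF_s$-measurable $\gamma_s>0$, put
\[
\gamma_t=\gamma_s\exp\Big(-\bar a\int_s^t|\pi_r||h_r|\,dr\Big).
\]
Then the money positions $(\gamma x,\gamma z)$ define an admissible strategy on $[s,s']$ in the second market. Its liquidation value is $\gamma V$ and its leverage is $\pi$.
\end{lemma}

\begin{proof}
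The new holdings $\vp'^i=\gamma\vp^iS^i/S'^i$ have finite variation, and
\[
d(\gamma x)=\gamma\,dx+x\,d\gamma,\qquad S'^i\,d\vp'^i=\gamma S^i\,d\vp^i+z^i\,d\gamma+\gamma z^ih^i\,dt .
\]
The first terms are the original trades multiplied by $\gamma$, and they finance themselves. The terms in $d\gamma$ liquidate part of the position, which releases the cash $-V\,d\gamma=\bar a\gamma V|\pi||h|\,dt$. The remaining trades cost at most $\gamma\sum_ia_i|z^i||h^i|\,dt\le\bar a\gamma V|\pi||h|\,dt$. Thus \eqref{sf} holds. The last sentence of the lemma follows from the homogeneity of $\Liq$.
\end{proof}

\subsection{Averaging over the cuts}

\begin{lemma}\label{lem:avg}
Let $T\ge1$ and $N\ge T+1$. Let $X\ge1$ be an adapted c\`adl\`ag process which is constant on $[N,\infty)$ and satisfies
\[
\EE X_N^{\bar p}\le e^{K_0N},\qquad\sup_{t\le T+1}\EE X_t^p\le\beta .
\]
Let $(G_s)_{s\ge1}$ be a positive measurable process such that $G_s$ is $\sF_{s+T}$-measurable. Suppose that, for a constant $g\ge1$, a pathwise integrable process $\ell$ and a random variable $\Gamma\ge0$,
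\[
\EE[G_s^p/\rho_s\mid\sF_{s-1}]\le g,\qquad X_{s+T}\le X_sG_se^{\ell_s},\qquad\int_1^{N+1}\ell_s\,ds\le\Gamma .
\]
Then, with $\QQ$ the tilt by $X_N$,
\[
\log\EE X_N^p\le\log(\beta g)+\frac{N\log g+KN+\EQ\Gamma}{T+1},
\]
where $K$ depends only on $K_0$, $p$, $\bar p$ and $\|\sqrt{\psi(Y)}\|$.
\end{lemma}

\begin{proof}
For $r\in[0,T+1)$, put $s_j=r+1+j(T+1)$ and
\[
Z_r=X_r^p\prod_{j\ge0:\ s_j<N+1}G_{s_j}^p/\rho_{s_j}.
\]
We have $r=s_0-1$ and $s_j+T=s_{j+1}-1$. Successive conditioning therefore gives $\EE Z_r\le\beta g^{1+N/(T+1)}$. The same bound holds for $\bar Z=(T+1)^{-1}\int_0^{T+1}Z_r\,dr$.

As $r$ varies, the points $s_j$ cover $[1,N+1)$ exactly once. Also,
\begin{equation}\label{tele}
\int_1^{N+1}\log\frac{X_{s+T}}{X_s}\,ds=T\log X_N-\int_1^{T+1}\log X_s\,ds .
\end{equation}
Jensen's inequality, \eqref{tele} and $X\ge1$ give
\begin{align*}
(T+1)\log\bar Z&\ge p\int_0^{T+1}\log X_r\,dr+\int_1^{N+1}\big(p\log G_s-\log\rho_s\big)ds\\
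&\ge pT\log X_N-\Gamma-2\int_0^{N+1}\psi(Y_t)\,dt .
\end{align*}
Take $\QQ$-expectations, and use $\EQ\log\bar Z\le H+\log\EE\bar Z$ together with \eqref{H}. The result is
\[
\log\EE X_N^p\le\log\EE\bar Z+\frac1{T+1}\,\EQ\Big[p\log X_N+\Gamma+2\int_0^{N+1}\psi(Y_t)\,dt\Big].
\]
By \eqref{Hbound} and \eqref{ent}, the first and last terms in the bracket have $\QQ$-mean at most $KN$.
\end{proof}

\begin{proposition}\label{pro:key}
For all $T\ge1$,
\begin{equation}\label{key}
(T+1)\Lambda\le\log v(T+1)+K\kappa(T).
\end{equation}
If $\sigma$ is bounded, $K$ can be chosen uniformly for $a$ in a compact subset of $(1,\infty)^d$.
\end{proposition}

\begin{proof}
Take an $N$-strategy with $N\ge T+1$. For $s\ge1$, let $\gamma_s=V_s^{-1}\exp(-\bar a\sqrt d\,|\pi_s|)$. By \eqref{buy}, the position $\gamma_s(x_s,z_s)$ costs at most
\[
\gamma_sV_s\big(1+\bar a\sqrt d\,|\pi_s|\big)\le1 .
\]
Lemma \ref{lem:track} therefore produces an admissible strategy from one unit of cash in the market restarted at $s$. Its liquidation value at time $s+T$ is
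\[
G_s=\frac{V_{s+T}}{V_s}\,e^{-\ell_s},\qquad\ell_s=\bar a\sqrt d\,|\pi_s|+\bar a\int_s^{s+T}|\pi_t|\,|\mu_t-\mu^{(s)}_t|\,dt .
\]
By Lemma \ref{lem:restart} and \eqref{gv}, $\EE[G_s^p/\rho_s\mid\sF_{s-1}]\le v(T+1)$. Since $\pi=0$ on $[N,\infty)$, Fubini's theorem gives
\[
\int_1^{N+1}\ell_s\,ds\le\Gamma:=\bar a\int_0^N|\zeta_t|\,\chi_t\big(\sqrt d+D_t^T\big)dt .
\]
The Cauchy--Schwarz inequality, Lemma \ref{lem:lev} and \eqref{ent} show that $\EQ\Gamma\le K\kappa(T)N$.

Apply Lemma \ref{lem:avg} with $X=V$, $g=v(T+1)$ and $\beta=2^pv(T+1)$. Take the supremum over $N$-strategies, use \eqref{Nstrat}, divide by $N$ and let $N\to\infty$. This proves \eqref{key}. The constant depends on $a$ only through $\bar a$ and the bound on $v_{\bar p}$, which gives the uniformity.
\end{proof}

\subsection{From terminal wealth to consumption}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The last sentence of the theorem is part of Lemma \ref{lem:bdd}. Let $0<p<1$. Since $\kappa$ is nondecreasing, \eqref{key} implies \eqref{lower}. By (A3), the upper limit defining $\Lambda$ is then a limit.

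\emph{The case $\delta>\Lambda$.} Let $b$ be the cost \eqref{buy} of the initial position. Given an admissible strategy, keep the consumed cash instead of consuming it. The resulting strategy can be started from $b$ units of cash, and its liquidation value at time $n$ is at least $\int_0^nc\,dt$. By Jensen's inequality, $\EE\int_{n-1}^nc_t^p\,dt\le b^pv(n)$. Hence
\[
0\le pu\le b^p\sum_{n\ge1}e^{-\delta(n-1)}v(n)<\infty .
\]

\emph{The case $\delta\le\Lambda$.} Liquidate the initial position and divide $V_{0-}$ into amounts $b_1,\dots,b_N$. Invest $b_n$ nearly optimally until time $n$, liquidate that account, and consume the proceeds at a constant rate on $[n,n+1)$. This shows that $pu\ge\sum_{n\le N}b_n^pe^{-\delta(n+1)}v(n)$. Optimizing over the $b_n$ and letting $N\to\infty$, we get
\[
pu\ge e^{-\delta}V_{0-}^p\Big(\sum_{n\ge1}\big(e^{-\delta n}v(n)\big)^{1/(1-p)}\Big)^{1-p}.
\]
By \eqref{lower} and (A3), the $n$-th term of the series is at least $1/n$ for large $n$. So $u=\infty$.

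\emph{The case $p\le0$.} Liquidating at once and consuming $\eps V_{0-}e^{-\eps t}$, with $|p|\eps<\delta$, shows that $u>-\infty$. If $p<0$, then $u\le0$. If $p=0$, Jensen's inequality gives $\Lambda_r\le(r/\bar p)\Lambda_{\bar p}<\delta$ for small $r>0$. Since $\log c\le c^r/r$, the estimate of the first case shows that $u<\infty$.
\end{proof}

\section{The dependence on the transaction costs}\label{sec:costs}

In this section $\sigma$ is bounded and $0<p<1$. Then $\chi$ is bounded away from zero, so $\|D^T\|\le K\kappa(T)$. Holding cash or a single stock gives the first of the inequalities
\begin{equation}\label{sandwich}
\Lh\le\Lambda(a)\le\Lf ,
\end{equation}
and Lemma \ref{lem:bdd} gives the second, together with $\Lambda(a)<\infty$. We shall twice use H\"older's inequality in the form
\begin{equation}\label{holder}
\EE[X^pe^\xi]\le(\EE X^p)^{1-2\eps}\,(\EE X^{2p})^\eps\,(\EE e^{\xi/\eps})^\eps,\qquad X\ge0,\quad0<\eps<\tfrac12 .
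\end{equation}

\subsection{Semicontinuity}

\begin{proposition}\label{pro:usc}
The function $a\mapsto\Lambda(a)$ is upper semicontinuous.
\end{proposition}

\begin{proof}
By monotonicity it suffices to consider $a'\to a$ with $1+2\alpha\le a'_i\le a_i$, for some fixed $\alpha>0$. Put $\eps=\max_i(a_i-a_i')$ and fix $T\ge2$. For a $T$-strategy in the market $a'$, let
\[
J_t=\sum_i\int_{[0,t]}S^i|d\vp^i|+\sup_{r\le t}\sum_i|z^i_r| .
\]
By Lemma \ref{lem:bdd}, $\sup_{t\le T}M_t$ is bounded in probability, uniformly in $a'$ and in the strategy. So is $\int_0^TM_-w^M\cdot dR$, and therefore, by \eqref{dM}, so is $J_T$.

Make the same trades in the market $a$, with one extra unit of cash. The new liquidation value is at least $V_t+1-\eps J_t$. At the first time when $\eps J_t\ge1$, liquidate instead of trading, and keep the cash afterwards. This strategy is admissible and starts from three units of cash. Hence
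\[
\EE V_T^p\le3^pv(T,a)+\EE\big[V_T^p\,\mathbf 1_{\{\eps J_T\ge1\}}\big].
\]
Since $\EE V_T^{2p}$ is uniformly bounded, the last term tends to $0$ uniformly as $\eps\to0$. By \eqref{Nstrat} and Proposition \ref{pro:key},
\[
\limsup_{a'\to a}\Lambda(a')\le T^{-1}\big(p\log3+\log v(T,a)+K\kappa(T)\big).
\]
Let $T\to\infty$.
\end{proof}

\subsection{Large costs and strict monotonicity}
Fix $\alpha>0$ and consider $a$ with $\min_ia_i\ge1+2\alpha$. For an $N$-strategy, let $M$ be as in Lemma \ref{lem:bdd}, and define the relative opening volume by
\[
dF=\sum_iS^i\,dO^i/M_-,\qquad F_{0-}=0 .
\]
The next lemma says that a strategy can exceed the buy-and-hold rate only by opening positions at a positive rate under its own tilt.

\begin{lemma}\label{lem:few}
For every $\eps>0$ there is $K_\eps$, independent of $a$, such that every $N$-strategy with integer $N\ge K_\eps$ satisfies
\[
\log\EE V_N^p\le(\Lh+\eps)N+K_\eps\big(1+\EQ F_N\big),
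\]
where $\QQ$ is the tilt by $V_N=M_N$.
\end{lemma}

\begin{proof}
The constants in this proof depend on $\alpha$ but not on $a$. Let $\xi_n$ be the largest of the oscillations of $\log S^1,\dots,\log S^d$ and $\log X^{w^M}$ on $[n,n+1]$. These processes have bounded volatilities, and their drifts are bounded by $K(1+|\theta|)$. Given $\sF_n$, the oscillations of their martingale parts have uniformly Gaussian tails. Successive conditioning, (A1) and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{osc}
\EE\exp\Big(K^{-1}\sum_{j<n}\xi_j^2\Big)\le e^n,\qquad n\ge1 .
\end{equation}
For an integer $T\ge1$, put
\[
I_s=\max_i\max_{t\in[s,s+T]}S^i_t/S^i_s,\qquad\Xi_s=\sum_{n=\lfloor s\rfloor}^{\lfloor s\rfloor+T}\xi_n,\qquad\Delta_s=F_{s+T}-F_s .
\]

\smallskip\noindent\textbf{Claim 1:} \emph{$\limsup_{T\to\infty}T^{-1}\log\EE_\nu I_0^p\le\Lh$.}

According to the case in (A2), $\EE_\nu I_0^p$ equals $\EE I_0^p$ or $\EE I_1^p$. In both cases it is at most $\sum_i\sum_{n\le T}\EE[(S^i_n)^pe^{\xi_0+\xi_n}]$. For $\eta\in(0,\frac12)$ we have $\xi_0+\xi_n\le\eta K^{-1}\sum_{j\le T}\xi_j^2+K/\eta$. By \eqref{holder}, \eqref{osc} and Lemma \ref{lem:bdd}, each summand is thus at most $e^{K/\eta+K\eta T}(\EE(S^i_n)^p)^{1-2\eta}$. Since $\Lh\ge0$, the claim follows on letting $T\to\infty$ and then $\eta\to0$.

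\smallskip\noindent\textbf{Claim 2:} \emph{There is $K_1\ge1$, depending only on $\alpha$, such that for every $l>0$,}
\begin{equation}\label{window}
\log\frac{M_{s+T}}{M_s}\le\log(2K_1I_s)+2(1+\alpha)\,l e^l\Delta_s+\frac{\Xi_s^2}l .
\end{equation}

Let $M^*$ be the supremum of $M$ on $[s,s+T]$, and let $t$ lie in this interval. The number of shares of stock $i$ sold during $(s,t]$, plus the number held long at time $t$, equals $(\vp^i_s)^++O^i_t-O^i_s$. Valuing all of these shares at their highest price in the window gives
\[
M_t\le x_s+(1+\alpha)\sum_i\Big(\max_{[s,s+T]}S^i\Big)\big((\vp^i_s)^++O^i_t-O^i_s\big).
\]
By \eqref{dM}, both $|x_s|$ and $\sum_i|z^i_s|$ are at most a constant times $M_s$. Hence
\[
M^*\le K_1I_sM_s+(1+\alpha)e^{\Xi_s}\Delta_sM^* .
\]
If $\Xi_s\le l$ and $2(1+\alpha)e^l\Delta_s\le1$, this yields $M^*\le2K_1I_sM_s$. In all cases, Lemma \ref{lem:bdd} gives $\log(M_{s+T}/M_s)\le\Xi_s$. If $\Xi_s>l$, this is bounded by the third term in \eqref{window}. If $\Xi_s\le l$ and $2(1+\alpha)e^l\Delta_s>1$, it is bounded by the second. All three terms are nonnegative, so the claim holds.

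\smallskip
The original and the restarted prices differ only through their drifts, so
\[
I_s\le(I_0\circ\Theta_s)\exp\int_s^{s+T}|\mu_t-\mu_t^{(s)}|\,dt .
\]
By \eqref{markov} and Claim 2, Lemma \ref{lem:avg} applies with $X=M$, $G_s=2K_1I_0\circ\Theta_s$, $g=(2K_1)^p\EE_\nu I_0^p$ and
\[
\Gamma=\int_0^{2N}D_t^T\,dt+2(1+\alpha)\,l e^l\,TF_N+\frac{(T+1)^2}l\sum_{n\le2N}\xi_n^2 .
\]
Lemma \ref{lem:bdd} supplies $K_0$ and $\beta$. Using $H\le KN$, \eqref{ent} and \eqref{osc}, we obtain
\[
\log\EE V_N^p\le\log(\beta g)+N\Big(\frac{\log g+K\kappa(T)}{T+1}+\frac{K(T+1)}l\Big)+2(1+\alpha)\,l e^l\,\EQ F_N .
\]
Choose $T$ large, using Claim 1 and (A3), and then choose $l$ large.
\end{proof}

\begin{proposition}\label{pro:large}\
\begin{enumerate}
\item $\Lambda(a)\to\Lh$ as $\min_ia_i\to\infty$.
\item If $1<a'_i<a_i$ for all $i$ and $\Lambda(a')=\Lambda(a)$, then $\Lambda(a)=\Lh$.
\end{enumerate}
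\end{proposition}

\begin{proof}
(1) Take $\alpha=1$. Since $M\ge V$, we have $F_N\le A_N/(\min_ia_i-1)$. Lemmas \ref{lem:lev} and \ref{lem:few} give
\[
\Lambda(a)\le\Lh+\eps+\frac{KK_\eps}{\min_ia_i-1}.
\]
Together with \eqref{sandwich}, this proves the claim.

(2) Choose $\alpha>0$ with $\min_ia_i\ge1+2\alpha$, and $\eta>0$ with $(a_i-\eta)/(1+\eta)\ge a'_i$ for all $i$. Consider the market with bids $(1+\eta)S^i$ and asks $(a_i-\eta)S^i$. After a change of units it is no better than the market $a'$.

Take an $N$-strategy for $a$. In the new market its trades save the cash $\eta\sum_iS^i|d\vp^i|\ge\eta M_-\,dF$. One further copy of its current position costs at most $K_2M\le K_2M_-$, for some constant $K_2$. Let $\gamma$ solve $d\gamma=\gamma_-\eta K_2^{-1}dF$ with $\gamma_{0-}=1$. Since
\[
d(\gamma x,\gamma\vp)=\gamma_-\,d(x,\vp)+(x,\vp)\,d\gamma ,
\]
the savings pay for the extra copies, and $(\gamma x,\gamma\vp)$ is admissible in the new market.

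By \eqref{dM}, the jumps of $F$ are at most $1/\alpha$. Hence $\gamma_N\ge e^{c_0F_N}$ for a constant $c_0>0$. Jensen's inequality under $\QQ$ now gives
\[
\log\EE V_N^p+pc_0\,\EQ F_N\le\log\EE(\gamma_NV_N)^p\le\log\big(2^pv(N,a')\big).
\]
Choose $N$-strategies with $\EE V_N^p\ge v(N,a)/2$. The two growth rates are limits and are equal, so $\EQ F_N=o(N)$. Lemma \ref{lem:few} yields $\Lambda(a)\le\Lh+\eps$ for every $\eps>0$.
\end{proof}

\subsection{Small costs}

\begin{proposition}\label{pro:small}
$\Lambda(a)\to\Lf$ as $\bar a\to1$.
\end{proposition}

\begin{proof}
Fix $k$, and let $\lambda_k$ be the corresponding upper limit in the definition of $\Lf$. By \eqref{sandwich} and $\Lambda\ge0$, it suffices to prove $\liminf_{\bar a\to1}\Lambda(a)\ge\lambda$ whenever $0<\lambda<\lambda_k$. The constants below may depend on $k$, but not on $a$.

For $T>1$, put $L=\sqrt T$. The \emph{averaged market} on $[L,T]$ has the returns
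\[
d\bar R=\bar\mu\,dt+\sigma(Y)\,dB,\qquad\bar\mu_t=\frac1L\int_0^L\mu^{(r)}_t\,dr .
\]
Because $\Theta_r\circ\Theta_s=\Theta_{r+s}$, for every $s\ge0$ we have
\begin{equation}\label{avgdrift}
|\mu_t-\bar\mu_{t-s}\circ\Theta_s|\le D^T_t/L,\qquad t\in[s+L,s+T].
\end{equation}
Define
\[
g_0=\sup_{|w|\le k}\EE_\nu\Big[e^{-\psi(Y_0)-\psi(Y_T)}\,\sE\Big(\int_L^\cdot w\cdot d\bar R\Big)_T^p\Big].
\]

\smallskip\noindent\textbf{Claim 1:} \emph{$g_0>e^{\lambda(T+1)}$ for all large $T$.}

Let $|w|\le k$ vanish after time $N$, and put $X=1+X^w$. This is a frictionless wealth process whose weights $w'$ are also bounded by $k$. Use $w'$ during $[s+L,s+T]$ in the averaged market along $\Theta_s$, starting from one unit. Let $G_s$ be the resulting wealth multiplied by $e^{-(\psi(Y_s)+\psi(Y_{s+T}))/p}$. Lemma \ref{lem:restart} gives $\EE[G_s^p/\rho_s\mid\sF_{s-1}]\le g_0$. By \eqref{avgdrift}, we have $X_{s+T}\le X_sG_se^{\ell_s}$ with
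\[
\ell_s=\log\frac{X_{s+L}}{X_s}+\frac kL\int_s^{s+T}D^T_t\,dt+\frac{\psi(Y_s)+\psi(Y_{s+T})}p .
\]
The first term telescopes as in \eqref{tele}, so we may take
\[
\Gamma=L\log X_N+\frac{kT}L\int_0^{2N}D^T_t\,dt+\frac2p\int_0^{2N}\psi(Y_t)\,dt .
\]
By Lemma \ref{lem:bdd}, \eqref{Hbound} and \eqref{ent}, $\EQ\Gamma\le K\sqrt T\kappa(T)N$. Lemma \ref{lem:avg} with $g=\max(1,g_0)$ gives $(T+1)\lambda_k\le\log^+g_0+K\sqrt T\kappa(T)$, and the claim follows.

\smallskip\noindent\textbf{Claim 2:} \emph{Fix such a $T$. For all $a$ with $\bar a$ close enough to $1$, the averaged market with costs admits a strategy from one unit of cash with $V,V_->0$ and $|\pi|\le4k$, whose final liquidation value $G$ satisfies}
\begin{equation}\label{block}
\EE_\nu\big[e^{-\psi(Y_0)-\psi(Y_T)}G^p\big]\ge e^{\lambda(T+1)} .
\end{equation}

Choose weights $w$ for which the expectation defining $g_0$ exceeds $e^{\lambda(T+1)}$. By approximation in probability and Fatou's lemma, we may take $w$ to be a step process on a deterministic grid. At each point of a finer grid, liquidate and use the resulting cash $x$ to open the stock positions $z=xw$. Liquidate permanently if some price moves by the relative amount $\eta=1/(8\sqrt d(k+1))$ within one step.

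If $\bar a\le1+\eta$, then throughout each step $V\ge x/2$ and $|\pi|V\le2kx$, so $|\pi|\le4k$. Let first $\bar a\to1$ and then the mesh tend to $0$. Prices are continuous, so the final value converges in probability to $\sE(\int_L^\cdot w\cdot d\bar R)_T$. Fatou's lemma, applied to each of the two limits, proves the claim.

\smallskip
We now concatenate copies of this strategy. Let $s_j=1+j(T+1)$, $N=n(T+1)$ and $\Pi=\prod_{j<n}G\circ\Theta_{s_j}$. The first identity in \eqref{markov}, the bound $\rho(y,y')\ge e^{-\psi(y)-\psi(y')}$ and \eqref{block} give
\[
\EE\big[(G\circ\Theta_{s_j})^pe^{-\psi(Y_{s_{j+1}-1})}\mid\sF_{s_j-1}\big]\ge e^{\lambda(T+1)}e^{-\psi(Y_{s_j-1})} .
\]
By iteration, $\EE\Pi^p\ge e^{\lambda N}\EE e^{-\psi(Y_0)}$.

On each interval $[s_j+L,s_j+T]$, transfer the shifted strategy to the original market by Lemma \ref{lem:track}, scaled by the available cash. Hold cash at all other times. By \eqref{avgdrift} and $\bar a\le2$, the resulting strategy satisfies
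\[
\Pi^p\le V_N^pe^\xi,\qquad\xi=\frac{8k}L\int_0^ND^T_t\,dt .
\]
Its leverage is at most $4k$, so \eqref{dV} and Lemma \ref{lem:bdd} give $\EE V_N^{2p}\le e^{KN}$. Put $\eps=8k(1+\|D^T\|)/L$, which is less than $\frac12$ for large $T$. The inequality $t\le1+t^2$ shows that $\EE e^{\xi/\eps}\le e^{2N}$. Now \eqref{holder} yields
\[
\lambda\le\Lambda(a)+K\kappa(T)/\sqrt T .
\]
Let $\bar a\to1$ and then $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regimes}]
The two limits are Propositions \ref{pro:large}(1) and \ref{pro:small}. By Theorem \ref{thm:main}, the problem is well posed exactly on the set $\{a:\Lambda(a)<\delta\}$. Part (1) follows from \eqref{sandwich}.

For (2), suppose that $\Lambda(a)\ge\delta$, and choose $a'$ with $1<a'_i<a_i$ for all $i$. Then $\delta\le\Lambda(a)\le\Lambda(a')\le\Lf\le\delta$. Proposition \ref{pro:large}(2) gives $\Lambda(a)=\Lh<\delta$, a contradiction.

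Part (3) follows from the monotonicity of $\Lambda$, the two limits and Proposition \ref{pro:usc}.
\end{proof}

\section{Examples and sharpness}\label{sec:ex}

Throughout this section $0<p<1$, and $\sigma^i$ is the $i$-th row of $\sigma$.

\subsection{Regime switching}
Let $Y$ be an irreducible finite Markov chain with generator $\mathsf G$ and any initial law, independent of $B$, and let $\mu_t=\mu(Y_t)$. Take $\nu$ to be the law of $Y_1$. The coefficients and $\log\rho$ are bounded and $\kappa=1$, so both theorems apply.

For $f:E\to\R$, let $\mathsf e(f)$ be the largest real eigenvalue of $\mathsf G+\diag(f)$. It is the growth rate of $\EE\exp\int_0^Tf(Y_t)\,dt$. Conditionally on $Y$, prices are lognormal and the bounded Merton weights are optimal without costs. Hence
\[
\Lh=\max_i\,\mathsf e\big(p\mu^i-\tfrac12p(1-p)|\sigma^i|^2\big)^+,\qquad\Lf=\mathsf e\Big(\frac{p\,|\theta|^2}{2(1-p)}\Big).
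\]

\subsection{Gaussian drifts with memory}
Let $E$ be a point, so that $\sigma$ is constant, and let
\[
\mu_t=b(t)+\int_0^t\Phi(t-r)\,dB_r .
\]
Here $b$ and the matrix kernel $\Phi$ are continuously differentiable on $[0,\infty)$, with
\[
b(t)=\bar b+o(t^{-1}),\qquad\Phi(t)=o(t^{-2}),\qquad t\to\infty .
\]
Exponential kernels give the model of \cite{KO}. Power kernels are also allowed.

To check Assumption \ref{ass}, put $\Phi_\tau=\Phi\mathbf 1_{[\tau,\infty)}$ and $Z^\tau_t=\int_0^t\Phi_\tau(t-r)\,dB_r$. The covariance operator of $Z^\tau$ on $L^2([0,N])$ has norm at most $|\Phi_\tau|_{L^1}^2$, by Young's inequality, and trace at most $N|\Phi_\tau|_{L^2}^2$. If its eigenvalues $e_j$ satisfy $\eps e_j\le\frac14$, then
\[
\EE\exp\Big(\eps\int_0^N|Z_t^\tau|^2dt\Big)=\prod_j(1-2\eps e_j)^{-1/2}\le\exp\Big(2\eps\sum_je_j\Big).
\]
Thus $\|Z^\tau\|\le2(|\Phi_\tau|_{L^1}+|\Phi_\tau|_{L^2})$, which is bounded and is $o(1/\tau)$. The case $\tau=0$ gives (A1). Moreover,
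\[
D^T_t\le t\,|b(t)-\bar b|+\int_0^T\big(|b(\tau)-\bar b|+|Z^\tau_t|\big)d\tau ,
\]
and the triangle inequality for $\|\cdot\|$, in integral form, gives (A3). Both theorems apply.

Put $\hat\sigma=\sigma+\int_0^\infty\Phi(t)\,dt$. For constant weights $w$, the variable $\log X_T^w$ is Gaussian, and $\EE(X^w_T)^p$ grows at the rate
\[
p\,w\cdot\bar b-\tfrac p2|\sigma^\top w|^2+\tfrac{p^2}2|\hat\sigma^\top w|^2 .
\]
Therefore the problem is well posed for all sufficiently large spreads if and only if
\begin{equation}\label{gauss}
\delta>\max_i\Big(p\bar b^i-\tfrac p2|\sigma^i|^2+\tfrac{p^2}2|\hat\sigma^i|^2\Big).
\end{equation}
If $p|\hat\sigma^\top w|^2>|\sigma^\top w|^2$ for some $w$, then $\Lf=\infty$ and the frictionless value is infinite for every $\delta$. In that case every $\delta>0$ satisfying \eqref{gauss} falls under part (3) of Theorem \ref{thm:regimes}.

\subsection{The Heston model}
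Let $d=1$, $m=2$, $E=(0,\infty)$, $\sigma(y)=(\sqrt y,0)$ and $\mu_t=\lambda Y_t$, where
\[
dY=\beta(\bar y-Y)\,dt+\eta\sqrt Y\big(\varrho\,dB^1+\sqrt{1-\varrho^2}\,dB^2\big),\qquad Y_0=y_0 .
\]
Assume $\beta,\eta>0$, $|\varrho|\le1$ and $2\beta\bar y>\eta^2$. Let $\mathcal L$ be the generator of $Y$, and put $\phi(y)=\eps(y-\log y)\ge0$. For small $\eps$ there is $\eps'>0$ such that
\[
e^{-\phi}\mathcal Le^\phi\le K-\eps'(y+1/y).
\]
The associated supermartingale shows that $\|\sqrt Y\|+\|1/\sqrt Y\|<\infty$, which gives (A1).

For suitable $c_1,\gamma>0$, the transition density over one unit of time is
\[
f(y,y')=c_1e^{-c_1(y'+e^{-\beta}y)}(c_1y')^\gamma\sum_{n\ge0}\frac{(c_1^2e^{-\beta}yy')^n}{n!\,\Gamma(n+\gamma+1)},
\]
where $\Gamma$ is the gamma function. The series lies between $1/\Gamma(\gamma+1)$ and $e^{c_1(y+y')}/\Gamma(\gamma+1)$. Hence (A2) holds with $\rho(y,y')=f(y,y')/f(y_0,y')$ and $\psi(y)=K(1+y)$. Also $\kappa=1$.

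Finally, suppose that the frictionless condition of Kraft \cite{Kra} holds:
\begin{equation}\label{kraft}
\frac p{1-p}\big(2\beta\varrho\eta\lambda+\eta^2\lambda^2\big)<\beta^2 .
\end{equation}
It then also holds for some $\bar p\in(p,1)$, and the equation
\[
\tfrac12\eta^2r^2-\beta r+\frac{\bar p}{2(1-\bar p)}(\lambda+\varrho\eta r)^2=0
\]
has a root $r\ge0$. By It\^o's formula, $(X^w_t)^{\bar p}e^{r(Y_t-\beta\bar yt)}$ is a supermartingale for every $w$. Together with \eqref{dV}, this gives \eqref{G}. So Theorem \ref{thm:main} applies under \eqref{kraft}, although the volatility is unbounded.

\subsection{Logarithmic memory}

\begin{proof}[Proof of Proposition \ref{pro:sharp}]
Let $d=m=1$, let $E$ be a point, and put $q=p/(1-p)$. Choose $\beta>1/q$ and
\[
\mu_t=(1-p)\sigma^2-\frac\beta{1+t}.
\]
Conditions (A1) and (A2) are immediate, and $D^T_t\le\beta\log(1+T)$. The deflator $Z=\sE(-\int\theta\,dB)$ satisfies
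\begin{equation}\label{Zq}
\EE Z_t^{-q}=\exp\Big(\frac p{2(1-p)^2}\int_0^t\theta_r^2\,dr\Big)\le Ke^{p\sigma^2t/2}(1+t)^{-q\beta}.
\end{equation}
For every admissible strategy, $Z(x+z)+\int Zc\,dt$ is a nonnegative supermartingale, by \eqref{sf} and $x+z\ge V\ge0$.

H\"older's inequality gives $v(T)\le(\EE Z_T^{-q})^{1-p}$, so $\Lambda(a)\le\frac12p(1-p)\sigma^2$. Buying and holding the stock attains this rate. Hence $\Lambda(a)=\frac12p(1-p)\sigma^2$ for every $a$. For $\delta=\Lambda(a)$, H\"older's inequality and \eqref{Zq} give
\[
pu\le(x_{0-}+\vp_{0-})^p\Big(\int_0^\infty e^{-\delta t/(1-p)}\,\EE Z_t^{-q}\,dt\Big)^{1-p}\le K\Big(\int_0^\infty(1+t)^{-q\beta}dt\Big)^{1-p}<\infty .\qedhere
\]
\end{proof}

\end{document}
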